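\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\D}{D_\psi}
\newcommand{\hw}{\widehat w}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Stochastic linear optimization with arbitrary convex losses:\\
optimal rates and a quartic threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives high probability test error bounds for unprojected stochastic mirror descent (MD) on linear predictors, for nonnegative convex losses of arbitrary growth and for IID or Markov data. The theorem of Telgarsky (2022) in this setting needs quadratic growth and a nearly optimal comparator. There are two contributions:
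(a) an oracle inequality without either restriction, whose rate is minimax optimal among learners of linear predictors, jointly in the growth of the loss, the sample size, the mixing time, and the confidence;
(b) the exact range of losses allowing the rate $(1+\|u\|^2)/\sqrt t$ against every comparator $u$.
On IID data, this rate is possible if and only if the loss grows at most \emph{quartically}. On Markov data, the worst-case threshold for the plain iterates is \emph{cubic}, even for a chain which mixes perfectly in two steps. Shrinking the reported predictors slightly, with no change to the updates, restores the quartic threshold.
\end{abstract}

\section{Introduction}

The subject of this paper is stochastic mirror descent (MD) for linear prediction,
\begin{equation}\label{eq:md}
 w_{j+1}:=\argmin_{w\in S}\big\{\langle \eta g_{j+1},w\rangle+\D(w,w_j)\big\},
 \qquad g_{j+1}:=\ell'(y_{j+1},x_{j+1}^\top w_j)\,x_{j+1}.
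\end{equation}
The set $S$ may be all of $\R^d$, so plain stochastic gradient descent (SGD) is a special case. Writing $\cR$ for the population risk, the aim is to find the smallest $\lambda$ such that, with high probability,
\begin{equation}\label{eq:goal}
 \frac1t\sum_{j<t}\cR(w_j)\le \min_{u\in S}\Big[\cR(u)+\lambda\big(1+2\D(u,w_0)\big)\Big].
\end{equation}
Such a bound says that MD competes with every predictor of moderate norm, whether or not $\cR$ has a minimizer.

The closest prior result is the general MD theorem of \citet[Section 3]{T22}. It gives $\lambda=\widetilde\cO(\sqrt{\tau/t})$ for data with mixing time $\tau$, under two restrictions: the loss is \emph{quadratically bounded}, and $u$ has excess risk at most $\D(u,w_0)/\sqrt t$. The contributions here are as follows.

\begin{enumerate}[font=\bfseries]
\item \textbf{Arbitrary growth and arbitrary comparators.}
Both restrictions are removed. Other high probability analyses of unprojected MD and SGD assume at most quadratic growth \citep{LSG18,LT18}, or localize around a minimizer and pay for the largest gradient nearby \citep{CH22,IHC23}. For a loss of degree $p$ and a minimizer of norm $B$, the latter approach gives a rate $B^p/\sqrt t$. The rate here is $B^{p/2}/\sqrt t$, which is optimal. Faster growth can also be handled by changing the update or the mirror map \citep{AD19,Lu19}; neither change is needed here.

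\item \textbf{Exact thresholds.}
The upper bounds come with matching lower bounds. For losses of degree $p\ge2$, with the mixing time and confidence held fixed, the best $\lambda$ has the following order.
\begin{center}
\begin{tabular}{lll}
\hline
Data and output & Rate $\lambda$ & Optimal among\\ \hline
IID, plain iterates & $t^{-\min\{1/2,\;2/p\}}$ & all learners of linear predictors\\
Markov, shrunk iterates & $t^{-\min\{1/2,\;2/p\}}$ & all learners of linear predictors\\
Markov, plain iterates & $t^{-\min\{1/2,\;2/(p+1)\}}$ & all constant step sizes for SGD\\ \hline
\end{tabular}
\end{center}
Thus the rate $1/\sqrt t$ extends to $p=4$ in the first two rows, and to $p=3$ in the third.
\end{enumerate}

The individual results are arranged as follows.

\begin{enumerate}[font=\bfseries]
\item \textbf{Theorem~\ref{thm:main} and Corollaries~\ref{cor:oracle} and~\ref{cor:tuned}: upper bounds.}
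Section~\ref{sec:main} gives the main guarantee, specializes it to step sizes chosen without and with knowledge of the comparator's norm, and sketches the proof.
\item \textbf{Theorems~\ref{thm:minimax} and~\ref{thm:fixed}: statistical lower bounds.}
Section~\ref{sec:stat} shows that the rates are optimal for every growth class, and that the quartic threshold applies to each individual loss.
\item \textbf{Theorem~\ref{thm:markov}: a lower bound for Markov data.}
Section~\ref{sec:cubic} gives a four-state chain which forces the third row of the table.
\end{enumerate}

Section~\ref{sec:open} contains further related work and open problems. Complete proofs are in the appendices.

\subsection{Notation}

\paragraph{Loss functions.}
Labels lie in an arbitrary measurable space. The loss $\ell(y,z)$ is nonnegative and is convex in $z\in\R$. The update uses a fixed measurable selection $\ell'$ of subgradients in $z$, while conditions on $\ell'$ apply to all subgradients.

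\begin{definition}
Let $\kappa:[1,\infty)\to[1,\infty)$ be nondecreasing with $\kappa(1)=1$. A loss is \emph{$\kappa$-bounded} if, for all $y$,
\[
 \ell(y,0)\le1,\qquad\text{and}\qquad |\ell'(y,z)|\le b\,\kappa(b)\quad\text{whenever } b\ge1,\ |z|\le b .
\]
It is moreover \emph{self-bounding} if $\ell'(y,z)^2\le4\kappa(b)\ell(y,z)$ for the same $y,b,z$.
\end{definition}

This places no restriction on growth. Any loss which is bounded on bounded sets of predictions, uniformly in $y$, is $\kappa$-bounded for some $\kappa$ after division by a constant. This covers all nonnegative convex margin losses, and all nonnegative convex distance losses with bounded labels. Quadratically-bounded losses correspond to $\kappa\equiv1$, and a loss has \emph{degree $p\ge2$} if it is $\kappa$-bounded with $\kappa(b)=b^{p-2}$.

\paragraph{Data and risks.}
The examples $\zeta_j=(x_j,y_j)$, $j\ge1$, are adapted to a filtration $(\cF_j)_{j\ge0}$, and $\ell_j(w):=\ell(y_j,x_j^\top w)$. All data distributions are supported on $\|x\|_*\le1$. The dependence condition is that of \citet{T22}, which follows \citet{DAJJ12}.

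\begin{definition}
A triple $(\pi,\tau,\eps)$, with $\tau\ge1$ an integer, is a \emph{stationarity witness} if for every $j\ge0$ the conditional law of $\zeta_{j+\tau}$ given $\cF_j$ is almost surely within total variation $\eps$ of $\pi$.
\end{definition}

IID data has witness $(\pi,1,0)$, and a uniformly ergodic chain has a witness with $\eps=1/t$ and $\tau=\cO(\ln t)$. The risk is $\cR(w):=\E_{(x,y)\sim\pi}\ell(y,x^\top w)$, and the excess risk is $\cE(w):=\cR(w)-\inf_S\cR$. Given a horizon $t$ and a failure probability $\delta\in(0,1)$, set
\[
 L:=\ln\frac{16}\delta,\qquad \alpha:=\frac{\tau L}{t},\qquad c:=2^{-14}.
\]

\paragraph{Mirror descent.}
The set $S\subseteq\R^d$ is closed and convex. The mirror map $\psi$ is differentiable and $1$-strongly convex on $S$ for a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and
\[
 \D(u,w):=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle\ge\tfrac12\|u-w\|^2.
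\]
SGD is the case $S=\R^d$ and $\psi=\|\cdot\|_2^2/2$. Throughout, $w_0=0\in S$. Any other initial point reduces to this one by translating $S$ and $\psi$ and appending $x^\top w_0$ to the label.

\section{General MD analysis, illustrative examples, and proof scheme}\label{sec:main}

The main theorem concerns outputs $\hw_j$ which are either the iterates of \eqref{eq:md} or slightly smaller multiples of them. For IID data its three cases coincide, and $\hw_j=w_j$.

\begin{theorem}\label{thm:main}
Let $\ell$ be $\kappa$-bounded, and let the data have witness $(\pi,\tau,\eps)$. Put $r:=2\sqrt{\eta t}$, and suppose $B\in[1,r]$ satisfies
\begin{equation}\label{eq:step}
 \eta^2t\tau L\,\kappa(2b)\le c^2b^2\quad\text{for all }b\in[B,r],
 \qquad\text{and}\qquad \eta t\eps\,\kappa(r)\le c .
\end{equation}
Define the outputs in any one of the following ways.
\begin{enumerate}[label=(\alph*)]
\item $\hw_j:=w_j/(1+\theta_j)$, where $\theta_j:=\eta(\tau-1)\kappa(2\max\{1,\|w_j\|\})$.
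\item $\hw_j:=w_j$, provided $\ell$ is self-bounding.
\item $\hw_j:=w_j$, provided $\eta^2t(\tau-1)\kappa(b)\le c^2b$ for all $b\in[B,r]$.
\end{enumerate}
Let $u\in S$ satisfy $\cR(u)\le1$ and $\|u\|\le r$. With probability at least $1-\delta$, for all $1\le i\le t$,
\begin{equation}\label{eq:main}
 \frac{\D(u,w_i)}{2i\eta}+\frac1i\sum_{j<i}\cR(\hw_j)\le \cR(u)+\frac{B^2+2\D(u,0)}{i\eta}.
\end{equation}
Consequently, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
 \frac1t\sum_{j<t}\cR(\hw_j)\le\min_{u\in S}\left[\cR(u)+\frac{B^2+2\D(u,0)}{t\eta}\right].
\end{equation}
\end{theorem}

The two conditions on $u$ only exclude comparators which do worse in \eqref{eq:oracle} than $u=0$. By convexity, the bounds also hold for the risk of the averaged output.

To recover the general theorem of \citet{T22}, take $\kappa\equiv1$, $B=1$, $\eps=1/\sqrt t$ and $\eta=c/\sqrt{t\tau L}$ in case (c). The near-optimality condition on $u$ is gone, as is the union bound which replaces $\delta$ by $t\tau\delta$. The comparison is up to constants, and the constant which normalizes the loss here also accounts for its value at initialization.

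The largest step size permitted with $B=1$ is governed by
\begin{equation}\label{eq:Lambda}
 \Lambda_\kappa(\alpha):=\sup_{b\ge1}\ \min\left\{\frac1{b^2},\ \frac{\sqrt{\alpha\kappa(b)}}{b}\right\}.
\end{equation}
For every $\kappa$, this tends to $0$ as $\alpha\to0$.

\begin{corollary}\label{cor:oracle}
Let $\ell$ be $\kappa$-bounded, and let the data have witness $(\pi,\tau,\eps)$ with $\eps\le\alpha$. Suppose $\Lambda_\kappa(\alpha)\le\lambda\le c$, and set $\eta:=c/(2t\lambda)$. In cases (a) and (b), with probability at least $1-\delta$,
\[
 \frac1t\sum_{j<t}\cR(\hw_j)\le\min_{u\in S}\Big[\cR(u)+\frac{2\lambda}c\big(1+2\D(u,0)\big)\Big].
\]
If $\kappa(b)=b^{p-2}$ and also $\lambda\ge(\tau/t)^{2/(p+1)}$, the same holds with $\hw_j=w_j$ without self-boundedness.
\end{corollary}

When the norm of a good predictor is known, only the growth of the loss up to that scale matters.

\begin{corollary}\label{cor:tuned}
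Let $\ell$ be $\kappa$-bounded, and let the data have witness $(\pi,\tau,\eps)$ with $\eps\le\alpha$. Let $B\ge1$ satisfy $\nu:=B\sqrt{\alpha\kappa(5B)}/c\le1$, and suppose some $u\in S$ has $2\D(u,0)\le B^2$ and $\cE(u)\le\nu$. Set $\eta:=B^2/(t\nu)$, and form $\hw_j$ as in case (a), with $\kappa(\min\{\cdot,5B\})$ in place of $\kappa$. With probability at least $1-\delta$,
\[
 \frac1t\sum_{j<t}\cE(\hw_j)\le3\nu .
\]
\end{corollary}

\subsection{Illustrative examples}

\paragraph{Losses of degree $p$.}
For $\kappa(b)=b^{p-2}$ and $\alpha\le1$, the supremum in \eqref{eq:Lambda} is attained at $b=1$ if $p\le4$, and at $b=\alpha^{-1/p}$ otherwise. Hence
\[
 \Lambda_\kappa(\alpha)=\max\{\alpha^{1/2},\alpha^{2/p}\},
\]
and Corollary~\ref{cor:oracle} gives the upper bounds in the table. The loss $|y-z|^p$ with $|y|\le1$ is self-bounding after scaling. So plain SGD on $(y-z)^4$, with Markov data and a step size independent of $u$, has excess risk $\cO((1+\|u\|^2)\sqrt\alpha)$ over every $u$.

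\paragraph{Quadratically-bounded losses.}
There is a gain for $\kappa\equiv1$ as well. The bound of \citet{T22} is at best of order $B^2\sqrt\alpha$ for comparators of norm $B$. If $\eps\le\alpha$ and $1\le B\le4c/\sqrt\alpha$, case (a) of Theorem~\ref{thm:main} permits $\eta=cB/\sqrt{t\tau L}$. This gives $\cO(B\sqrt\alpha)$ against every $u$ with $2\D(u,0)\le B^2$, without smoothness. The range of useful comparator norms grows from $t^{1/4}$ to $t^{1/2}$.

\paragraph{The exponential loss.}
For $y=\pm1$, the loss $e^{-yz-1}$ is $\kappa$-bounded and self-bounding with $\kappa(b)=e^{b-1}$. Plain MD therefore satisfies \eqref{eq:goal} with $\lambda=\cO(1/\ln^2(1/\alpha))$. By Theorem~\ref{thm:fixed} below, no learner of linear predictors improves on the order $1/\ln^2t$.

\subsection{Proof sketch: average gradients and moving comparators}

Within radius $b$, gradients can be as large as $b\kappa(b)$ and losses as large as $b^2\kappa(b)$. Using these bounds at every step produces an error of order $\eta\sqrt t\,b^2\kappa(b)$. When $\eta\approx1/\sqrt t$, the Bregman term of size $b^2$ absorbs this only if $\kappa$ is bounded, which is why quadratic growth is needed by \citet{T22}. The proof here has three steps.

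\begin{enumerate}[font=\bfseries]
\item \textbf{Large gradients are rare on every data sequence.}
Let $a_j:=2+\langle g_{j+1},w_j\rangle$. For linear prediction, $\|g_{j+1}\|_*\le a_j$ and $\|g_{j+1}\|_*^2\le\kappa(b)a_j$. The MD inequality with comparator $0$ shows that $a_j$ averages to at most $4$, and that the iterates stay within radius $r$. The losses are nonnegative with bounded average, so their variance is of order $b^2\kappa(b)$. The error becomes $\eta\sqrt t\,b\sqrt{\kappa(b)}$, which can be absorbed up to $\kappa(b)=b^2$.

\item \textbf{Shrinkage pays for the lag.}
Mixing relates $\cR(\hw_j)$ to the loss of $\hw_j$ on example $j+\tau$, whereas MD is evaluated on that example at $w_{j+\tau-1}$. A steep kink may separate the two predictions. However, a nonnegative convex loss with $\ell(y,0)\le1$ can only be steep where it increases away from the origin. Shrinking therefore gains most exactly where the lag costs most.

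\item \textbf{The comparator moves when the iterates outgrow it.}
If $u$ is not nearly optimal, the iterates can travel far from $u$, and their fluctuations grow. Whenever an output is both far from the current comparator and at least as good, the analysis adopts it as the new comparator and triples its working radius. The large Bregman divergence released by this switch pays for the fluctuations of the next epoch. Normalizing each increment by its squared radius lets one concentration bound cover all epochs.
\end{enumerate}

\section{Lower bounds: the quartic and cubic thresholds}

\subsection{Arbitrary learners}\label{sec:stat}

A \emph{learner} is any possibly randomized map from $t$ examples to a linear predictor $\hw$. By convexity, lower bounds for learners also apply to the average risk of a sequence of predictors. The first result matches both corollaries.

\begin{theorem}\label{thm:minimax}
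Let $\kappa$, $t\ge\tau\ge1$, $\delta\le1/16$ and $b\ge1$ be given. There is a $\kappa$-bounded margin loss with the following property. For every learner, there is a one-dimensional process with witness $(\pi,\tau,0)$ whose risk has a minimizer $u\in[-3b,3b]$, such that with probability greater than $\delta$,
\[
 \cR(\hw)-\cR(u)\ge\tfrac1{15}\min\big\{1,\ b\sqrt{\alpha\kappa(b)}\big\}.
\]
For a suitable $b$, the right side is at least $\Lambda_\kappa(\alpha)(1+u^2)/200$.
\end{theorem}

Thus Corollary~\ref{cor:oracle} with $\lambda=\Lambda_\kappa(\alpha)$ is optimal up to a universal constant, jointly in $\kappa,t,\tau,\delta$. Corollary~\ref{cor:tuned} is optimal up to constants outside and inside $\kappa$.

The hard loss above depends on $b$. The next bound holds for any given loss, except those for which predicting $0$ is optimal for every label.

\begin{theorem}\label{thm:fixed}
Let $\ell$ be $\kappa$-bounded, with $g:=\ell(y_0,0)-\ell(y_0,z_0)>0$ for some $y_0$ and $|z_0|\le1$. Suppose $\ell(y_1,z_1)\ge4t$ for some $y_1,z_1$. For every learner, there are a one-dimensional IID distribution and a comparator $u$ such that, with probability at least $1/3$,
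\[
 \cR(\hw)-\cR(u)\ge\frac{g^3}{10z_1^2}(1+u^2).
\]
\end{theorem}

For such a loss, \emph{a distribution-free rate $\cO((1+\|u\|_2^2)/\sqrt t)$ at confidence $3/4$ is achievable on IID data if and only if $\sup_y\ell(y,z)=\cO(z^4)$ as $|z|\to\infty$, and in that case plain SGD achieves it.} Indeed, convexity and nonnegativity give $|\ell'(y,z)|\le\max_{|v|\le2b}\ell(y,v)/b$ for $|z|\le b$. Quartic growth therefore implies degree $4$ after scaling, and Corollary~\ref{cor:oracle} applies. Otherwise, take pairs $(y_1,z_1)$ with $|z_1|\to\infty$ and $\ell(y_1,z_1)/z_1^4\to\infty$, and let $t:=\lfloor\ell(y_1,z_1)/4\rfloor$. Then $\sqrt t/z_1^2\to\infty$, and Theorem~\ref{thm:fixed} rules out the rate.

\subsection{Plain SGD on Markov data}\label{sec:cubic}

The last result shows that the extra conditions for unshrunk iterates in Theorem~\ref{thm:main} cannot simply be dropped.

\begin{theorem}\label{thm:markov}
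For each $p\ge3$ there is $c_p>0$ such that, for all large $t$, some distance loss of degree $p$ has the following property. For every $\eta>0$, there are a stationary Markov chain on at most four examples in $\R^2\times[-1,1]$ with witness $(\pi,2,0)$, and a comparator $u$, such that SGD satisfies, with probability at least $1/2$,
\[
 \frac1t\sum_{j<t}\cR(w_j)-\cR(u)\ge c_p\,t^{-2/(p+1)}(1+\|u\|_2^2).
\]
\end{theorem}

In the construction, the iterates repeatedly cross a steep kink in the loss of one example. The chain presents that example only immediately after a step to the harmless side. The example is frequent, but SGD never observes its steep part.

\section{Further related work and open problems}\label{sec:open}

\paragraph{Polynomial growth in kernel methods.}
\citet{LRZ16} analyze the batch subgradient method for losses of degree $p$ on IID data, using step sizes $j^{-\theta}$ with $\theta>(p-1)/p$. \citet{LZ18} give bounds in expectation for the online method. Deterministic norm bounds of order $\sqrt{\eta t}$, like the one in Lemma~\ref{lem:det}, come from this line of work. Here that lemma also controls the first and second moments of the gradients along the path. Does batch MD have a quartic threshold too?

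\paragraph{Online learning.}
For general convex losses with quadratically-bounded growth, \citet{JC23} show that a regret term $\|u\|^2\sqrt t$ is unavoidable without further assumptions. The linear dependence on $B$ obtained here uses nonnegativity and the structure of linear prediction. For smooth nonnegative losses and IID data, that dependence is classical \citep{SST10}.

\paragraph{Dependent data.}
\citet{FJL26} and \citet{BS26} treat MD under other dependence conditions, including polynomial forgetting and periodic chains. Their bounds are in expectation and on compact domains. It would be interesting to prove Theorem~\ref{thm:main} under those conditions, or with a step size that does not use $\tau$.

\paragraph{Other outputs.}
Theorem~\ref{thm:markov} concerns the average of the risks. Averaging the iterates introduces some shrinkage of its own; is that enough to restore the quartic threshold? Also, the lower bounds do not cover nonlinear outputs, such as clipped predictions.

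\begin{thebibliography}{99}
\bibitem[Asi and Duchi(2019)]{AD19} H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 2019.
\bibitem[Biyikoglu and Srikant(2026)]{BS26} Y. A. Biyikoglu and R. Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433, 2026.
\bibitem[Carmon and Hinder(2022)]{CH22} Y. Carmon and O. Hinder. Making SGD parameter-free. \emph{COLT}, 2022.
\bibitem[Duchi et~al.(2012)]{DAJJ12} J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. \emph{SIAM J. Optim.}, 2012.
\bibitem[Fort et~al.(2026)]{FJL26} G. Fort, A. Juditsky, and J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.
\bibitem[Ivgi et~al.(2023)]{IHC23} M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: a parameter-free dynamic step size schedule. \emph{ICML}, 2023.
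\bibitem[Jacobsen and Cutkosky(2023)]{JC23} A. Jacobsen and A. Cutkosky. Unconstrained online learning with unbounded losses. \emph{ICML}, 2023.
\bibitem[Lei et~al.(2018)]{LSG18} Y. Lei, L. Shi, and Z.-C. Guo. Convergence of unregularized online learning algorithms. \emph{JMLR}, 2018.
\bibitem[Lei and Tang(2018)]{LT18} Y. Lei and K. Tang. Stochastic composite mirror descent: optimal bounds with high probabilities. \emph{NeurIPS}, 2018.
\bibitem[Lin et~al.(2016)]{LRZ16} J. Lin, L. Rosasco, and D.-X. Zhou. Iterative regularization for learning with convex loss functions. \emph{JMLR}, 2016.
\bibitem[Lin and Zhou(2018)]{LZ18} J. Lin and D.-X. Zhou. Online learning algorithms can converge comparably fast as batch learning. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2018.
\bibitem[Lu(2019)]{Lu19} H. Lu. ``Relative continuity'' for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. \emph{INFORMS J. Optim.}, 2019.
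\bibitem[Shamir and Zhang(2013)]{SZ13} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Srebro et~al.(2010)]{SST10} N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem[Telgarsky(2022)]{T22} M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. \emph{COLT}, 2022. arXiv:2202.06915.
\bibitem[Tsybakov(2009)]{Ts09} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Technical preliminaries}

\subsection{Losses}

A single quantity controls the loss, its derivative, and its squared derivative.

\begin{lemma}\label{lem:loss}
Let $\ell$ be $\kappa$-bounded, $b\ge1$ and $|z|\le b$. Let $\sigma$ be a subgradient of $\ell(y,\cdot)$ at $z$, and put $a:=2+\sigma z$. Then
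\[
 0\le\ell(y,z)\le a-1\le2b^2\kappa(b),\qquad |\sigma|\le a,\qquad \sigma^2\le\kappa(b)\,a .
\]
\end{lemma}
\begin{proof}
Convexity gives $0\le\ell(y,z)\le\ell(y,0)+\sigma z\le1+\sigma z\le 1+b^2\kappa(b)$, which is the first claim. In particular $\sigma z\ge-1$, so $a\ge1$ and $|\sigma z|\le a$. Put $\beta:=\max\{1,|z|\}$. Since $|\sigma|\le1$ when $|z|\le1$, in all cases $|\sigma|\beta\le a$. Hence $|\sigma|\le a$ and $\sigma^2\le|\sigma|\beta\kappa(\beta)\le\kappa(b)a$.
\end{proof}

\subsection{Concentration inequalities}

The next lemma combines the usual Freedman-type supermartingale with the interleaving of \citet{DAJJ12}. Write $\pi h:=\E_{\zeta\sim\pi}h(\zeta)$, and from now on let $n:=t-\tau+1$.

\begin{lemma}\label{lem:conc}
Let the data have witness $(\pi,\tau,\eps)$. For $0\le j<n$, let $h_j$ be an $\cF_j$-measurable random function of one example, with values in $[0,H]$. Fix $0<s\le1/H$. With probability at least $1-\delta/4$, for all $i\le n$,
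\[
 \Big|\sum_{j<i}\big[h_j(\zeta_{j+\tau})-\pi h_j\big]\Big|\le s\sum_{j<n}\pi (h_j^2)+2t\eps H+\frac{2\tau L}s .
\]
\end{lemma}
\begin{proof}
Let $Y_j:=h_j(\zeta_{j+\tau})$, $\mu_j:=\E[Y_j\mid\cF_j]$ and $q_j:=\E[Y_j^2\mid\cF_j]$. The witness gives
\begin{equation}\label{eq:tv}
 |\mu_j-\pi h_j|\le\eps H,\qquad q_j\le\pi (h_j^2)+\eps H^2.
\end{equation}
Fix a sign, and put $X_j:=\pm s(Y_j-\mu_j)-s^2q_j$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\E[e^{X_j}\mid\cF_j]\le1$. Also, $X_j$ is $\cF_{j+\tau}$-measurable. Along each residue class $k$ modulo $\tau$, the exponentiated partial sums therefore form a nonnegative supermartingale.

Let $M_k\ge0$ be the largest partial sum in class $k$, including the empty sum. Ville's maximal inequality gives $\Pr[M_k\ge v]\le e^{-v}$, so $\E e^{M_k/2}\le2$. By convexity,
\[
 \E\exp\Big(\frac1{2\tau}\sum_kM_k\Big)\le\frac1\tau\sum_k\E e^{M_k/2}\le2 .
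\]
Hence, except with probability $2e^{-L}=\delta/8$, all $i\le n$ satisfy $\sum_{j<i}X_j\le\sum_kM_k\le2\tau L$. Take both signs, divide by $s$, and use \eqref{eq:tv} and $sH\le1$.
\end{proof}

\section{Analysis of mirror descent}

The hypotheses of Theorem~\ref{thm:main} are in force in Sections~\ref{sec:det} and~\ref{sec:stoch}. Taking $b=r$ in \eqref{eq:step} gives
\begin{equation}\label{eq:small}
 \eta\tau L\,\kappa(2r)\le4c^2 .
\end{equation}
As $4\eta t=r^2\ge1$, this implies $\tau\le t$. We use the two standard one-step inequalities for MD, proved for example in \citet[Appendix B.1]{T22}: for all $v\in S$,
\begin{align}
 \D(v,w_{j+1})&\le\D(v,w_j)+\eta\langle g_{j+1},v-w_j\rangle+\frac{\eta^2}2\|g_{j+1}\|_*^2,\label{eq:onestep}\\
 \|w_{j+1}-w_j\|&\le\eta\|g_{j+1}\|_* .\label{eq:move}
\end{align}

\subsection{Deterministic analysis}\label{sec:det}

Let $a_j:=2+\langle g_{j+1},w_j\rangle$. If $b\ge1$ and $\|w_j\|\le b$, Lemma~\ref{lem:loss} gives
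\begin{equation}\label{eq:a}
 0\le\ell_{j+1}(w_j)\le a_j-1,\qquad\|g_{j+1}\|_*\le a_j,\qquad\|g_{j+1}\|_*^2\le\kappa(b)a_j .
\end{equation}

\begin{lemma}\label{lem:det}
On every data sequence, each $i\le t$ satisfies $\D(0,w_i)\le2\eta t$ and $\|w_i\|\le r$. Moreover, $\sum_{j<t}a_j\le4t$ and $\sum_{j<t}\ell_{j+1}(w_j)\le3t$.
\end{lemma}
\begin{proof}
Suppose inductively that $\|w_j\|\le r$ for $j<i$. Apply \eqref{eq:onestep} with $v=0$, and use \eqref{eq:a} and $\eta\kappa(r)\le1$. For $j<i$ this gives
\[
 \D(0,w_{j+1})\le\D(0,w_j)-\eta(a_j-2)+\eta a_j/2 .
\]
Summing yields $\D(0,w_i)+\frac\eta2\sum_{j<i}a_j\le2\eta i$. Hence $\|w_i\|^2\le2\D(0,w_i)\le r^2$, which closes the induction. The remaining claims follow from the same inequality and \eqref{eq:a}.
\end{proof}

The next lemma bounds the cost of the lag, separately for each of the three cases.

\begin{lemma}\label{lem:lag}
Let $b\in[B,r]$, and let $J\subseteq\{0,\dots,n-1\}$ satisfy $\|w_j\|\le b$ for all $j\in J$. Then
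\[
 \eta\sum_{j\in J}\big[\ell_{j+\tau}(\hw_j)-\ell_{j+\tau}(w_{j+\tau-1})\big]\le11c^2b^2 .
\]
\end{lemma}
\begin{proof}
If $\tau=1$, every term vanishes, so let $\tau\ge2$. Fix $j\in J$, and define
\[
 \beta:=\max\{1,\|w_j\|\},\qquad\kappa_j:=\kappa(2\beta),\qquad A_j:=\frac1{\tau-1}\sum_{k=j}^{j+\tau-2}a_k .
\]
In all three cases write $\theta_j=\eta(\tau-1)\kappa_j$. By \eqref{eq:small}, \eqref{eq:step} and Lemma~\ref{lem:det},
\begin{equation}\label{eq:theta}
 \theta_j\le\tfrac12,\qquad\eta t\theta_j\le c^2b^2,\qquad\sum_{j\in J}A_j\le4t .
\end{equation}
By \eqref{eq:move}, a step from a point of norm at most $2\beta$ has length at most $2\eta\beta\kappa_j$, and $\tau-1$ such steps have total length at most $2\theta_j\beta\le\beta$. By induction, $\|w_k\|\le2\beta$ for $j\le k\le j+\tau-1$.

Let $f:=\ell(y_{j+\tau},\cdot)$, $z:=x_{j+\tau}^\top w_{j+\tau-1}$ and $\Delta:=x_{j+\tau}^\top w_j-z$. Then $|\Delta|\le\eta\sum_{k=j}^{j+\tau-2}\|g_{k+1}\|_*$. Together with \eqref{eq:a} and Cauchy--Schwarz, this gives
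\begin{equation}\label{eq:Delta}
 |\Delta|\le\eta(\tau-1)A_j,\qquad\kappa_j\Delta^2\le\theta_j^2A_j .
\end{equation}

\emph{Case (a).} The output predicts $\hat z=(z+\Delta)/(1+\theta_j)$, so $\hat z-z=\Delta-\theta_j\hat z$. Let $\sigma\in\partial f(\hat z)$. Since $|\hat z|\le\beta$, Lemma~\ref{lem:loss} gives $\sigma^2\le\kappa_j(2+\sigma\hat z)$. By convexity and Young's inequality,
\[
 f(\hat z)-f(z)\le\sigma\Delta-\theta_j\sigma\hat z
 \le\frac{\theta_j\sigma^2}{\kappa_j}+\frac{\kappa_j\Delta^2}{4\theta_j}-\theta_j\sigma\hat z
 \le\theta_j\Big(2+\frac{A_j}4\Big).
\]
Multiplying by $\eta$ and summing with \eqref{eq:theta} gives at most $3c^2b^2$.

\emph{Case (b).} The function $\sqrt f$ is $\sqrt{\kappa_j}$-Lipschitz on $[-2\beta,2\beta]$. To see this, differentiate $\sqrt{f+\iota}$ almost everywhere, use self-boundedness, and let $\iota\downarrow0$. Therefore
\[
 f(z+\Delta)-f(z)\le2\theta_j\sqrt{f(z)A_j}+\theta_j^2A_j\le\theta_j\big(f(z)+2A_j\big).
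\]
The values $f(z)=\ell_{j+\tau}(w_{j+\tau-1})$ sum to at most $3t$ by Lemma~\ref{lem:det}. The total is thus at most $(3+8)c^2b^2$.

\emph{Case (c).} Use a subgradient at $z+\Delta\in[-b,b]$ to get $f(z+\Delta)-f(z)\le b\kappa(b)|\Delta|$. By \eqref{eq:Delta}, the total is at most $4\eta^2t(\tau-1)b\kappa(b)\le4c^2b^2$.
\end{proof}

\subsection{Stochastic analysis: Theorem~\ref{thm:main}}\label{sec:stoch}

First, Lemma~\ref{lem:conc} is specialized to losses normalized by a varying radius.

\begin{lemma}\label{lem:norm}
For $j<n$, let $v_j$ and $b_j\in[B,r]$ be $\cF_j$-measurable, with $\|v_j\|\le b_j$. With probability at least $1-\delta/4$, for all $i\le n$,
\[
 \Big|\sum_{j<i}\frac{\eta}{b_j^2}\big[\ell_{j+\tau}(v_j)-\cR(v_j)\big]\Big|\le2c\Big(3+\frac1t\sum_{j<n}\cR(v_j)\Big).
\]
\end{lemma}
\begin{proof}
Let $h_j(x,y):=\eta\ell(y,x^\top v_j)/b_j^2$. By Lemma~\ref{lem:loss}, $0\le h_j\le2\eta\kappa(b_j)\le H:=2\eta\kappa(r)$. By \eqref{eq:step},
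\[
 \pi (h_j^2)\le\frac{2\eta^2\kappa(b_j)}{b_j^2}\cR(v_j)\le\frac{2c^2}{t\tau L}\cR(v_j),\qquad 2t\eps H\le4c .
\]
Apply Lemma~\ref{lem:conc} with $s:=\tau L/c$, which is allowed since $sH\le8c\le1$ by \eqref{eq:small}.
\end{proof}

The proof of the theorem keeps the final Bregman term, following \citet{T22}. It also uses earlier iterates as comparators, a device known from last-iterate analyses \citep{SZ13}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Epochs.} For $m\ge0$, define
\[
 \rho_m:=3^m\max\big\{B,\sqrt{2\D(u,0)}\big\},\qquad r_m:=\min\{3\rho_m,r\}\in[B,r].
\]
Start with $k_0:=0$ and $u_0:=u$. Let $k_{m+1}$ be the first $j$ with $k_m<j<t$ such that
\begin{equation}\label{eq:switch}
 \D(u_m,w_j)\ge\rho_m^2\qquad\text{and}\qquad\cR(\hw_j)\le\cR(u_m),
\end{equation}
and put $u_{m+1}:=\hw_{k_{m+1}}$. If there is no such $j$, put $k_{m+1}:=t$ and stop. Each $u_m$ lies in $S$ and satisfies $\cR(u_m)\le\cR(u)\le1$. Let $m(j)$ be the epoch with $k_{m(j)}\le j<k_{m(j)+1}$. Both $m(j)$ and $u_{m(j)}$ are $\cF_j$-measurable.

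\medskip\noindent\textbf{Concentration.}
Lemma~\ref{lem:norm} will be applied four times, for a total failure probability of at most $\delta$. The rest of the proof takes place on the event where all four bounds hold.

First take $(v_j,b_j)=(\hw_j,r)$, and write $\bar R:=\frac1t\sum_{j<n}\cR(\hw_j)$. Since $\eta/r^2=1/(4t)$, Lemmas~\ref{lem:norm}, \ref{lem:lag} and~\ref{lem:det} give
\[
 \bar R\le\frac1t\sum_{j<n}\ell_{j+\tau}(\hw_j)+8c(3+\bar R)\le3+44c^2+8c(3+\bar R).
\]
Hence $\bar R\le4$.

For the other three applications take $b_j=r_{m(j)}$, and let $v_j$ be $\hw_j$, $u_{m(j)}$ and $u$ respectively, replaced by $0$ whenever its norm exceeds $b_j$. As $\cR(0)\le1$, the averages $\frac1t\sum_{j<n}\cR(v_j)$ are at most $5$, $1$ and $1$. The normalized partial sums are therefore at most $16c$, $8c$ and $8c$ in absolute value. Sums over intervals are at most twice as large.

\medskip\noindent\textbf{An inequality within one epoch.}
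Let $k_m\le k<i\le k_{m+1}$ and $v\in\{u_m,u\}$. Suppose that $\|v\|\le r_m$, and that $\|w_j\|\le r_m$ for $k\le j<i$. The claim is that
\begin{equation}\label{eq:interval}
 \D(v,w_i)+\eta\sum_{j=k}^{i-1}\big[\cR(\hw_j)-\cR(v)\big]\le\D(v,w_k)+\frac{\rho_m^2}{27}.
\end{equation}
By \eqref{eq:a} and Lemma~\ref{lem:det}, the squared gradient terms in \eqref{eq:onestep} sum to at most $2\eta^2t\kappa(r_m)\le2c^2r_m^2$. Convexity then gives
\[
 \D(v,w_i)\le\D(v,w_k)+\eta\sum_{j=k}^{i-1}\big[\ell_{j+1}(v)-\ell_{j+1}(w_j)\big]+2c^2r_m^2 .
\]
Add the sum of risks in \eqref{eq:interval} to both sides. For each $j$ in the possibly empty set $J:=\{k,\dots,i-\tau\}$, pair the risk term with index $j$ and the loss term with index $j+\tau-1$. At most $2(\tau-1)$ terms remain unpaired, each at most $2\eta r_m^2\kappa(r_m)$. By \eqref{eq:small}, they contribute at most $16c^2r_m^2$. The paired terms sum to
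\[
 \eta\sum_{j\in J}\big[\cR(\hw_j)-\ell_{j+\tau}(\hw_j)\big]
 +\eta\sum_{j\in J}\big[\ell_{j+\tau}(v)-\cR(v)\big]
 +\eta\sum_{j\in J}\big[\ell_{j+\tau}(\hw_j)-\ell_{j+\tau}(w_{j+\tau-1})\big].
\]
On $J$ the radius $b_j$ equals $r_m$, and neither $\hw_j$ nor $v$ was replaced by $0$. So the first two sums are at most $32cr_m^2$ and $16cr_m^2$. The third is at most $11c^2r_m^2$ by Lemma~\ref{lem:lag}. The total error is at most $(48c+29c^2)r_m^2\le441c\rho_m^2\le\rho_m^2/27$, proving \eqref{eq:interval}.

\medskip\noindent\textbf{Each epoch stays within its radius.}
We show by induction on $m$ that
\begin{equation}\label{eq:start}
 \|u_m\|\le\min\{\rho_m,r\},\qquad
 \D(u_m,w_{k_m})\le\begin{cases}\rho_0^2/2,&m=0,\\ \rho_m^2/27,&m\ge1,\end{cases}
\end{equation}
and that
\begin{equation}\label{eq:stay}
 \D(u_m,w_i)\le2\rho_m^2\quad\text{and}\quad\|w_i\|\le r_m\qquad\text{for }k_m\le i\le k_{m+1}.
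\end{equation}
For $m=0$, \eqref{eq:start} follows from the definition of $\rho_0$ and from $\|u\|\le r$.

Assume \eqref{eq:start} for some $m$. The first bound in \eqref{eq:stay} implies the second, because it gives $\|w_i-u_m\|\le2\rho_m$, while $\|w_i\|\le r$ always. Prove the first bound by induction on $i$; it holds for $i=k_m$. For $i>k_m$, let $k$ be the last index in $[k_m,i)$ with $\D(u_m,w_k)<\rho_m^2$, which exists by \eqref{eq:start}. Each $j$ with $k<j<i$ meets the first condition in \eqref{eq:switch} without ending the epoch, so $\cR(\hw_j)>\cR(u_m)$. Also $\cR(\hw_k)-\cR(u_m)\ge-1$. The inductive hypothesis makes \eqref{eq:interval} applicable, and gives
\[
 \D(u_m,w_i)\le\rho_m^2+\eta+\rho_m^2/27\le2\rho_m^2 .
\]
This proves \eqref{eq:stay}.

If another epoch begins at $k=k_{m+1}$, then $\|u_{m+1}\|\le\|w_k\|\le r_m=\min\{\rho_{m+1},r\}$. In cases (b) and (c), $\D(u_{m+1},w_k)=0$. In case (a), convexity of $\D(\cdot,w_k)$, Lemma~\ref{lem:det} and \eqref{eq:step} give
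\[
 \D(u_{m+1},w_k)\le\frac{\theta_k}{1+\theta_k}\D(0,w_k)\le2\eta t\theta_k\le2c^2r_m^2\le\frac{\rho_{m+1}^2}{27}.
\]
Thus \eqref{eq:start} holds for $m+1$. Since also $\|u\|\le r_m$ for every $m$, inequality \eqref{eq:interval} is valid throughout every epoch, for both choices of $v$.

\medskip\noindent\textbf{Summing over epochs.}
Fix $1\le i\le t$, let $M:=m(i-1)$, and put
\[
 Z:=\eta\sum_{j<i}\big[\cR(\hw_j)-\cR(u)\big],\qquad Q:=\sum_{m<M}\rho_m^2,\qquad\text{so that}\quad\sum_{m=1}^M\rho_m^2=9Q .
\]
Sum \eqref{eq:interval} with $v=u$ over the epochs, cutting off the last one at $i$. The divergences telescope, and
\begin{equation}\label{eq:sum1}
 \D(u,w_i)+Z\le\D(u,0)+\frac{\rho_0^2}{27}+\frac Q3 .
\end{equation}
Now sum it with $v=u_m$ instead, using $\cR(u_m)\le\cR(u)$. Each epoch $m\ge1$ costs at most $2\rho_m^2/27$, counting its initial divergence and its error. Each epoch $m<M$ ends with divergence at least $\rho_m^2$ by \eqref{eq:switch}. Hence
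\begin{equation}\label{eq:sum2}
 Z\le\D(u,0)+\frac{\rho_0^2}{27}+\frac{2}{27}\cdot9Q-Q=\D(u,0)+\frac{\rho_0^2}{27}-\frac Q3 .
\end{equation}
Averaging \eqref{eq:sum1} and \eqref{eq:sum2} cancels $Q$:
\[
 \tfrac12\D(u,w_i)+Z\le\D(u,0)+\rho_0^2/27\le B^2+2\D(u,0).
\]
Dividing by $i\eta$ proves \eqref{eq:main}.

Finally, the minimum in \eqref{eq:oracle} is attained, by continuity and coercivity. Its minimizer $u$ is deterministic and satisfies $\cR(u)+2\D(u,0)/(t\eta)\le\cR(0)\le1$. So $\cR(u)\le1$ and $\|u\|\le r$, and \eqref{eq:main} with $i=t$ gives \eqref{eq:oracle}.
\end{proof}

\subsection{Step sizes: Corollaries~\ref{cor:oracle} and~\ref{cor:tuned}}

When $\eps\le\alpha$, the first condition in \eqref{eq:step} implies the second. Indeed, it implies \eqref{eq:small}, and then $\eta t\eps\kappa(r)\le\eta\tau L\kappa(r)\le4c^2\le c$.

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Take $B=1$, which is allowed since $r^2=2c/\lambda\ge1$. For $b\in[1,r]$, we have $(2b)^{-2}\ge\lambda/(8c)>\Lambda_\kappa(\alpha)$. Evaluating \eqref{eq:Lambda} at $2b$ therefore forces $\sqrt{\alpha\kappa(2b)}\le2b\lambda$. It follows that
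\[
 \eta^2t\tau L\kappa(2b)=\frac{c^2}{4\lambda^2}\,\alpha\kappa(2b)\le c^2b^2 ,
\]
and \eqref{eq:oracle} gives the first claim.

For the second, the condition of case (c) holds if $(\tau/t)b^{p-3}\le\lambda^2$ on $[1,r]$. For $p\le3$, this follows from $\tau/t\le\alpha\le\lambda^2$, where the last inequality comes from $b=1$ in \eqref{eq:Lambda}. For $p>3$, it follows from $b\le\lambda^{-1/2}$ and $\tau/t\le\lambda^{(p+1)/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
This uses the coupling idea of \citet{T22}, with a truncated loss in place of a projection. We may assume $\cR(u)\le1$, since otherwise $u$ can be replaced by $0$. Put $K:=5B\kappa(5B)$ and
\[
 \tilde\ell(y,z):=\inf_{v\in\R}\big[\ell(y,v)+K|z-v|\big],\qquad\tilde\kappa(b):=\kappa(\min\{b,5B\}).
\]
The loss $\tilde\ell$ is nonnegative, convex and $K$-Lipschitz, and it equals $\ell$ for $|z|\le5B$. Hence it is $\tilde\kappa$-bounded. Run MD on $\tilde\ell$ with the same data, and with the same subgradient selection for $|z|<5B$. Theorem~\ref{thm:main} applies to this run, because $r=2B/\sqrt\nu\ge B\ge\|u\|$ and
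\[
 \eta^2t\tau L\tilde\kappa(2b)\le(B^2/\nu)^2\alpha\kappa(5B)=c^2B^2 .
\]
Work on the event \eqref{eq:main}, and suppose the iterates before time $i$ have norm less than $5B$. Then the two runs agree through time $i$. The two risks agree at $u$ and at each $\hw_j$ with $j<i$, and $\cR(\hw_j)\ge\cR(u)-\nu$. So \eqref{eq:main} gives
\[
 \tfrac12\D(u,w_i)\le2B^2+\eta t\nu=3B^2,\qquad\text{whence}\qquad\|w_i\|\le(1+\sqrt{12})B<5B .
\]
By induction the runs agree throughout. At $i=t$, \eqref{eq:main} bounds the average risk by $\cR(u)+2\nu$.
\end{proof}

\section{Analysis of the lower bounds}

Write $(v)_+:=\max\{v,0\}$.

\subsection{Arbitrary learners: Theorems~\ref{thm:minimax} and~\ref{thm:fixed}}

Both proofs use Le Cam's two-point method. The first needs the Bretagnolle--Huber inequality \citep[Chapter 2]{Ts09}: for probability measures $P,P'$ and any event $A$,
\[
 P(A)+P'(A^c)\ge\tfrac12\exp\big(-\mathrm{KL}(P\,\|\,P')\big).
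\]

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $K:=b\kappa(b)$, and for $y=\pm1$ define
\[
 \ell(y,z):=(1-yz)_++(K-1)(-yz-b)_+ .
\]
Its subgradients have magnitude at most $1$ for $|z|<b$ and at most $K$ everywhere, so it is $\kappa$-bounded. Put
\[
 \gamma:=\tfrac15\min\big\{1,b\sqrt{\alpha\kappa(b)}\big\},\qquad q:=\frac1{1+3bK}\le\frac14,\qquad q_\pm:=(1\pm\gamma)q .
\]
Under $\pi_\pm$, the example $(x,y)$ is $(1,-1)$ with probability $q_\pm$, and is $(1/(3b),+1)$ otherwise. The process $P_\pm$ draws independent examples from $\pi_\pm$ and repeats each one $\tau$ times. It has witness $(\pi_\pm,\tau,0)$.

Both risks decrease for $w\le-1$ and increase for $w\ge3b$, so both have minimizers in $[-3b,3b]$. On $[b,3b]$ they are affine with slopes
\[
 q_\pm K-\frac{1-q_\pm}{3b}=\pm\frac\gamma{3b}.
\]
By convexity, every $w\ge2b$ has excess risk at least $\gamma/3$ under $\pi_+$, and every $w<2b$ has excess risk at least $\gamma/3$ under $\pi_-$.

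The learner sees $\lceil t/\tau\rceil\le2t/\tau$ independent draws. Bounding KL by the $\chi^2$ divergence,
\[
 \mathrm{KL}(P_-\|P_+)\le\frac{2t}\tau\cdot\frac{(2\gamma q)^2}{q_+(1-q_+)}\le\frac{16t\gamma^2q}\tau\le\frac{16L}{75}<\frac L4 .
\]
One of $P_+[\hw\ge2b]$ and $P_-[\hw<2b]$ therefore exceeds $e^{-L/4}/4=\delta^{1/4}/8\ge\delta$, which proves the first claim.

For the second, choose $b$ attaining at least $3/4$ of the supremum in \eqref{eq:Lambda}. Then $\gamma/3\ge b^2\Lambda_\kappa(\alpha)/20$, while $1+u^2\le10b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $b:=|z_1|$. Note that $g\le1$, and that $b>1$ because $\ell\le2$ on $[-1,1]$.

Let $\pi_0$ be the point mass at $(\sgn(z_0)g/(2b),\,y_0)$, and put $u:=2b|z_0|/g$. Then $\cR(u)=\cR(0)-g$ and $1+u^2\le5b^2/g^2$. For $0\le w\le b$, we have $\cR(w)\ge\cR(0)-g/2$, since $\ell$ is $1$-Lipschitz on $[-1,1]$. For $w<0$, convexity and $\cR(u)<\cR(0)$ give $\cR(w)\ge\cR(0)$. So under $\pi_0$, every $w\le b$ satisfies
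\[
 \cR(w)-\cR(u)\ge g/2\ge g^3(1+u^2)/(10b^2).
\]

Let $\pi_1$ draw $(\sgn(z_1),y_1)$ with probability $1/(2t)$, and draw from $\pi_0$ otherwise. By convexity, every $w>b$ has loss at least $4t$ on the new example. Under $\pi_1$, such $w$ have $\cR(w)\ge2\ge\cR(0)+1$, which gives the required inequality with comparator $0$.

Let $a$ be the probability that $\hw>b$ under $\pi_0$. Under $\pi_1$, the new example is absent from the sample with probability at least $1/2$, so $\hw>b$ with probability at least $a/2$. Finally, $\max\{1-a,a/2\}\ge1/3$.
\end{proof}

\subsection{Plain SGD on Markov data: Theorem~\ref{thm:markov}}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $m:=\lceil t/10\rceil$, and define $\eta_0,b,K>0$ by
\[
 b^2=m\eta_0,\qquad K=(b/2)^{p-1},\qquad K\eta_0=576 .
\]
Then $\eta_0=\Theta(t^{-(p-1)/(p+1)})$ and $b^2=\Theta(t^{2/(p+1)})$, so $\eta_0\le1$ and $b\ge2$ for large $t$. For $|y|\le1$, define
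\[
 \ell(y,z):=(y-z)_++K(z-y-h)_+,\qquad h:=1+\frac b2+\frac{\eta_0}4 .
\]
The slope $K$ occurs only where $z\ge b/2$, and $\ell(y,0)\le1$, so this loss has degree $p$. SGD adds $\eta x$ to $w$ when $z<y$, and does not move when $y<z<y+h$.

\medskip\noindent\textbf{The case $\eta<\eta_0$.}
Put $b':=\sqrt{2\eta_0t}\ge1$, and let every example be $(e_1/b',1)$. The prediction after $j\le t$ steps is $j\eta/b'^2\le1/2$, so $\cR(w_j)\ge1/2$. The comparator $u=b'e_1$ has zero risk and $1+\|u\|_2^2=\cO(t^{2/(p+1)})$, which proves the claim.

\medskip\noindent\textbf{The case $\eta=\eta_0$.}
Use four examples, called climb, up, down and wall:
\[
 \mathsf C=\Big(\frac{e_1}b,\,1-\frac1{2m}\Big),\quad
 \mathsf U=\Big(e_2,\,\frac{\eta_0}2\Big),\quad
 \mathsf D=\Big(-e_2,\,-\frac{\eta_0}2\Big),\quad
 \mathsf W=\Big(\frac{e_1+e_2}2,\,-1\Big).
\]
From any state, the chain moves to $\mathsf U$ or to $\mathsf D$ with probability $1/3$ each. With the remaining probability it moves to $\mathsf W$ if the current state is $\mathsf D$, and to $\mathsf C$ otherwise. After two steps from any state, its law is
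\[
 \pi(\mathsf U)=\pi(\mathsf D)=\tfrac13,\qquad\pi(\mathsf C)=\tfrac29,\qquad\pi(\mathsf W)=\tfrac19 .
\]
Started from $\pi$, the chain is stationary with witness $(\pi,2,0)$.

By induction, the first coordinate of the iterate stays in $\{0,b/m,\dots,b\}$ and the second stays in $\{0,\eta_0\}$, with the following dynamics.
\begin{itemize}
\item $\mathsf C$ increases the first coordinate by $\eta_0/b=b/m$, unless it already equals $b$.
\item $\mathsf U$ sets the second coordinate to $\eta_0$, and $\mathsf D$ sets it to $0$.
\item $\mathsf W$ occurs only as the first example or right after $\mathsf D$. The second coordinate is then $0$, so the prediction lies in $[0,b/2]\subset(-1,h-1)$ and the iterate does not move.
\end{itemize}
At the point $(b,\eta_0)$, the loss on $\mathsf W$ is $K\eta_0/4=144$, so the risk is at least $16$.

By the law of large numbers for finite chains, two events hold with probability tending to $1$. First, the first $\lfloor t/2\rfloor$ examples contain at least $m$ copies of $\mathsf C$, since $1/9>1/10$. Second, at least $t/8$ indices $j\in(t/2,t)$ have $\zeta_j=\mathsf U$, since $1/6>1/8$. At each of those indices, $w_j=(b,\eta_0)$. Hence
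\[
 \frac1t\sum_{j<t}\cR(w_j)\ge2\ge\cR(0)+1,
\]
which proves the claim with $u=0$.

\medskip\noindent\textbf{The case $\eta>\eta_0$.}
Multiply the four feature vectors by $a:=\sqrt{\eta_0/\eta}$. Then $aw_j$ follows SGD with step size $\eta_0$ on the original examples. All predictions and risks are as in the previous case, so the claim again holds with $u=0$.
\end{proof}

\end{document}
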